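# A Characterization of Surplus Topics in Bayesian Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Dirichlet allocation (LDA) is routinely fitted with sparse Dirichlet priors and with more topics than the data require. Its learning coefficient, which gives the asymptotics of the marginal likelihood, has been determined for positive bounded priors. We determine it for all symmetric Dirichlet priors, for any number of surplus topics and almost every true model. We also show that the posterior has exactly three phases. In two of them, the surplus topics stay spread over the vocabulary or lose their weight. In the third, they keep their weight and all collapse onto the same single word.

## 1 Introduction

Latent Dirichlet allocation is a standard tool for summarizing a collection of documents by a few distributions over words, called topics (Blei et al., 2003). It can be viewed as a matrix factorization. The matrix of word probabilities is written as $WH$, where the columns of $W$ are the topics and the columns of $H$ are the topic proportions of the documents. Both factors receive Dirichlet priors, usually with parameters below one so as to favor sparsity (Griffiths and Steyvers, 2004).

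The number of topics is rarely known, so it is common to fit too many. The true matrix then has a large and singular set of factorizations, and the prior decides among them however long the documents are. For finite mixtures, Rousseau and Mengersen (2011) showed that this decision follows a dichotomy. Surplus components are emptied when the Dirichlet parameter is below a threshold, and keep their weight when it is above.

Less is known for LDA. Hayashi (2021) computed the learning coefficient for positive bounded priors by a reduction to reduced rank regression (Aoyagi and Watanabe, 2005). Nakajima et al. (2014) analyzed the effect of the Dirichlet parameters on variational approximations. For the related model of nonnegative matrix factorization, Hayashi (2020) and Hayashi et al. (2026) give upper bounds under gamma priors and smooth positive priors, respectively. To our knowledge, two questions about LDA with sparse priors have remained open: (1) what is its learning coefficient, and (2) what does the exact posterior do with the surplus topics?

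In this paper we answer both questions in the regime of Hayashi (2021), where the vocabulary and the number of documents are fixed and the documents grow long. We exhibit three families of factorizations and prove that one of them always accounts for the marginal likelihood. One of the families places all surplus topics on one word, so the dichotomy for mixtures becomes a trichotomy.

## 2 Brief Review of Bayesian Topic Models

Let there be $M$ words, $N$ documents and $R$ fitted topics. A *parameter* is a pair $W\in\mathbb R_+^{M\times R}$, $H\in\mathbb R_+^{R\times N}$ whose columns $w_k$ and $h_j$ each sum to one. Under the prior $\pi$, these columns are independent with
$$w_k\sim \mathrm{Dir}(\beta,\dots,\beta),\qquad h_j\sim \mathrm{Dir}(\alpha,\dots,\alpha).$$

The *truth* is a parameter $(W_0,H_0)$ with $r$ topics, where $1\le r<\min\{M,N,R\}$. Put $S_0=W_0H_0$. For Lebesgue-almost every truth, both factors are positive and no $r\times r$ minor of $S_0$ vanishes. We assume these two properties throughout.

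Document $j$ consists of $T$ independent draws from column $j$ of $S_0$, independently of the other documents. With $X_{ij}$ the word counts, the likelihood ratio and the normalized marginal likelihood are
$$L_T(S)=\prod_{i,j}\big(S_{ij}/(S_0)_{ij}\big)^{X_{ij}},\qquad Z_T=\int L_T(WH)\,d\pi .$$
Let $V(\varepsilon)=\pi(\|WH-S_0\|\le\varepsilon)$, where $\|\cdot\|$ is the Frobenius norm. The *learning coefficient*, or real log canonical threshold, is the number $\lambda$ with $V(\varepsilon)=\varepsilon^{2\lambda+o(1)}$ as $\varepsilon\to0$ (Watanabe, 2009).

We write
$$m=M-r,\qquad n=N-r,\qquad q=R-r,\qquad d=r(M+N-r)-N .$$
Thus $q$ counts the surplus topics, and $d$ is the dimension of the manifold $\mathcal Y$ of rank-$r$ matrices with unit column sums. Finally, let
$$D(m,n,q)=\min_{s\in\{0,\dots,\min(m,q)\}}\big[\,ns+(m-s)(q-s)\,\big].$$
Directly from this definition,
$$D(m,n,q)\le n\min(m,q),\qquad D(m,n,q)\le n+D(m-1,n,q-1). \tag{1}$$

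In this notation, the closest earlier result reads as follows.

**Theorem 1** (Hayashi, 2021). *If $\pi$ is replaced by a prior whose smooth density is positive and bounded on the set of exact factorizations of $S_0$, then $2\lambda=d+D(m,n,q)$.*

The exact factorizations reach the boundary of the parameter space, where a Dirichlet density with parameter below one is unbounded. Theorem 1 therefore does not cover sparse priors. Our proofs do not use it.

Below, $A_I$ and $A^J$ denote the submatrices of $A$ on rows $I$ and on columns $J$. The $i$-th largest singular value is $\sigma_i(A)$, and $|x|$ is the sum of the entries of a nonnegative array $x$. The symbol $\lesssim$ hides a constant that does not depend on $\varepsilon$ or on the scale arrays $x,y,u$ introduced later.

## 3 Characterizing Surplus Topics in LDA

Define three costs,
$$\theta_{\rm I}=D(m,n,q),\qquad \theta_{\rm II}=qN\alpha,\qquad \theta_{\rm III}=n+q(M-1)\beta,$$
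and let $\theta_*$ be their minimum.

**Theorem 2.** *Fix $\alpha,\beta>0$. For almost every truth, the learning coefficient is*
$$\lambda=\tfrac12(d+\theta_*),$$
*and $-\log Z_T=\lambda\log T+o_P(\log T)$.*

Say that a parameter *vanishes exactly on* a set of entries, with tolerance $\delta$, if those entries lie in $[T^{-1/2-\delta},T^{-1/2+\delta}]$ and all other entries of $W$ and $H$ are at least $T^{-\delta}$.

**Theorem 3.** *Suppose only one of the three costs equals $\theta_*$. For almost every truth and every tolerance $\delta>0$, the posterior probability of the corresponding event below tends to one in probability.*

- **Phase I (spreading), $\theta_*=\theta_{\rm I}$.** *All entries of $W$ and $H$ are at least $T^{-\delta}$.*
- **Phase II (emptying), $\theta_*=\theta_{\rm II}$.** *For some set of $q$ topics, the parameter vanishes exactly on their rows of $H$.*
- **Phase III (collapse), $\theta_*=\theta_{\rm III}$.** *For some word $i$ and some set of $q$ topics, the parameter vanishes exactly on the entries of their columns of $W$ outside row $i$.*

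In the rest of this section we show that each cost is attained. Consider a face of the parameter polytope on which $a$ entries of $W$ and $b$ entries of $H$ are zero. Suppose its relative interior contains a manifold of exact factorizations that has codimension $c$ in the face. Matrix multiplication is Lipschitz on the polytope, so integrating the prior over a tube around a compact piece of this manifold gives
$$V(\varepsilon)\gtrsim \varepsilon^{\,c+a\beta+b\alpha}. \tag{2}$$

**Example 1** (*Spreading*). Fix $s\le\min(m,q)$. Choose an $(r+s)$-dimensional subspace containing $\mathrm{col}(S_0)$, then a matrix $W$ with unit column sums that spans it, then a solution $H$ of $WH=S_0$. The column sums of $H$ are automatically one. These choices form a manifold of dimension
$$s(m-s)+R(r+s-1)+N(q-s).$$
The polytope has dimension $R(M-1)+N(R-1)$, so the codimension is $d+ns+(m-s)(q-s)$.

The manifold has a positive point. To find one, split a true topic into $q+1$ copies with equal proportions. Perturb the copies by small vectors that add up to zero, have coordinate sum zero, and span an $s$-dimensional space meeting $\mathrm{col}(S_0)$ trivially. The product is unchanged. Optimizing over $s$ in (2) gives $V(\varepsilon)\gtrsim\varepsilon^{d+\theta_{\rm I}}$. $\square$

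**Example 2** (*Emptying*). Set the last $q$ rows of $H$ to zero, as in the bound of Hayashi (2020) for gamma priors. Let the last $q$ topics be arbitrary. Take the remaining blocks to be $W_0G$ and $G^{-1}H_0$, where $G$ is near the identity and has unit column sums. The codimension in this face is
$$r(M-1)+N(r-1)-r(r-1)=d,$$
so $V(\varepsilon)\gtrsim\varepsilon^{d+\theta_{\rm II}}$. $\square$

The last example moves part of one row of the data from some components to others. Pan and Doshi-Velez (2016) use such a redistribution to produce nonnegative factorizations with different column spaces.

**Example 3** (*Collapse*). Set the last $q$ topics equal to the unit vector $e_1$. Fix a small $\tau>0$, and let $G$ be any $r\times r$ matrix near $(1-\tau)^{-1}\mathrm{Id}$. Let the first $r$ topics agree with $W_0G$ on words $2,\dots,M$, and give their remaining mass to word 1. Let the first $r$ rows of $H$ be $G^{-1}H_0$, and divide the remaining mass of each document arbitrarily among the last $q$ topics. Both remaining masses are positive.

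The matrices $WH$ and $S_0$ agree on rows $2,\dots,M$ and have unit column sums, so they are equal. The family has dimension $r^2+N(q-1)$, in a face of dimension $r(M-1)+N(R-1)$. Its codimension is $d+n$, so $V(\varepsilon)\gtrsim\varepsilon^{d+\theta_{\rm III}}$. $\square$

Together the examples give
$$V(\varepsilon)\gtrsim\varepsilon^{d+\theta_*}. \tag{3}$$
It remains to rule out every other way of fitting $S_0$, including those in which different entries tend to zero at different rates.

## 4 Characterizing the Learning Coefficient

In this section we bound the prior probability that $WH$ is close to having rank $r$, and then average over the truth.

It is convenient to drop the constraints on column sums. Let $\Lambda=\Lambda_{\alpha,\beta}$ be the measure with density $\prod W_{ik}^{\beta-1}\prod H_{kj}^{\alpha-1}$ on pairs of matrices with entries in $[0,1]$.

**Definition 1.** A compact set $\Omega$ of such pairs is *admissible* if, at each of its points, $W$ has no zero column and no $r\times r$ minor of $WH$ vanishes. We write $E_\varepsilon=\{(W,H)\in\Omega:\sigma_{r+1}(WH)\le\varepsilon\}$.

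**Remark 1.** Draw $(W,H)$ from $\pi$. Independently draw diagonal matrices $\Delta,\Delta'$ with entries uniform on $[\frac12,1]$ and $[\frac14,\frac12]$, respectively. The law of $(W\Delta,\Delta^{-1}H\Delta')$ is at most a constant times $\Lambda$. Entries and minors change by bounded factors, and $\sigma_{r+1}$ of the product does not increase. Upper bounds for $\Lambda$ on admissible sets therefore pass to $\pi$.

**Proposition 1.** *Let $(W^*,H^*)$ belong to an admissible set, and let $0<\theta<\theta_*$. Then $\Lambda(E_\varepsilon\cap U)\lesssim\varepsilon^\theta$ for some neighborhood $U$ of this point. If $\mathrm{rank}(W^*)=r$, the same holds for all $0<\theta<\min(\theta_{\rm I},\theta_{\rm II})$.*

The proof uses the function $\rho(X)=\det(\mathrm{Id}+XX^\top)^{-1/2}=\rho(X^\top)$. For a standard Gaussian vector $g$ and a fixed vector $b$, completing the square gives
$$\mathbb E\,e^{-\|Xg+b\|^2/2}\le \mathbb E\,e^{-\|Xg\|^2/2}=\rho(X). \tag{4}$$
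Comparing singular values gives, for bounded $C$,
$$\rho(X)\lesssim\rho(XC),\qquad \rho(X)\lesssim\rho(CX). \tag{5}$$

When the $\eta_i$ are equal, the next lemma is a form of the bound of Aoyagi and Watanabe (2005).

**Lemma 1.** *Let $\Theta$ be a standard Gaussian $m\times n$ matrix, and let $0\le\theta<D(m,n,q)$. Uniformly in $\eta_1,\dots,\eta_m>0$,*
$$\mathbb E\,\rho\big(\mathrm{diag}(\eta)^{-1}\Theta\big)^q\lesssim\prod_i\eta_i^{\theta/m}.$$

*Proof.* First let all $\eta_i$ equal $\eta$. We may assume $\eta\le1$, since $\rho\le1$. By (4), $\mathbb E\rho(\Theta/\eta)^q=\mathbb E\rho(G/\eta)^n$ for a standard Gaussian $m\times q$ matrix $G$. The ordered singular values of $G$ have density proportional to
$$\prod_i e^{-\sigma_i^2/2}\sigma_i^{|m-q|}\prod_{i<j}(\sigma_i^2-\sigma_j^2)\le\prod_ie^{-\sigma_i^2/2}\sigma_i^{m+q-2i}.$$
Integrating $\prod_i\min(1,\eta/\sigma_i)^n$ gives, up to logarithms, a power of $\eta$ with exponent
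$$\sum_{i=1}^{\min(m,q)}\min(n,\,m+q+1-2i)=D(m,n,q).$$
The equality holds because the numbers $m+q+1-2i$ decrease, and their sum over $i>s$ is $(m-s)(q-s)$.

In general, the expectation equals $\mathbb E\prod_i\rho(G'/\eta_i)$ for a standard Gaussian $n\times q$ matrix $G'$. Apply Hölder's inequality and the identity $\mathbb E\rho(G'/\eta_i)^m=\mathbb E\rho(\Theta/\eta_i)^q$. $\square$

*Proof of Proposition 1.* Let $P$ be the set of columns of $W^*$ with more than $r$ zeros, and let $Q$ be the set of the others. For any set $J$ of $r$ documents, a nonzero vector in $\mathrm{col}((W^*H^*)^J)$ has at most $r-1$ zeros. So no column in $P$ lies in this space. In particular, $P$ is empty if $\mathrm{rank}(W^*)=r$.

Fix $0<\alpha'<\alpha$ and $0<\beta'<\beta$ such that $\theta\le qN\alpha'$ and, if $P\ne\emptyset$, also $\theta\le n+q(M-1)\beta'$. Put $\mu=\theta/q$.

**Step 1: removing the prior singularities of the columns in $Q$.** Let $\Lambda'$ be obtained from $\Lambda$ by giving the columns in $Q$ Lebesgue measure on $\mathbb R^M$. We claim that for every small neighborhood $U'$ of $(W^*,H^*)$ among real matrices, there is a neighborhood $U$ with
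$$\Lambda(E_\varepsilon\cap U)\lesssim\Lambda'(E'),\qquad E'=U'\cap\{\sigma_{r+1}(WH)\le2\varepsilon\}.$$

Fix any set $J$ of $r$ documents. For a small $r\times R$ matrix $C$ whose columns $c_k$ vanish outside $Q$, make the substitution
$$(W,H)\mapsto(W+WH^JC,\;H).$$
It is close to the identity and has bounded Jacobian. It fixes $H$ and the columns in $P$. It multiplies $WH$ on the right by a matrix close to the identity. Hence the preimage of $E_\varepsilon\cap U$ lies in $E'$ when $U$ and $C$ are small.

After the substitution, the possibly unbounded density factors of a column $k\in Q$ are $|W_{ik}+(WH^Jc_k)_i|^{\beta-1}$, for the at most $r$ indices $i$ with $W^*_{ik}=0$. Any $r$ rows of $WH^J$ are uniformly independent on $U'$. Since $\beta>0$, the product of these factors has a bounded average as $c_k$ ranges over a fixed small cube. Averaging over $C$ proves the claim.

**Step 2: passing to Gaussian entries.** On $[0,1]$, the density $t^{\beta-1}$ is at most a constant times that of the mixture $\sum_{j\ge0}2^{-j\beta}\mathcal N(0,4^{-j})$. On $U'$ we therefore have
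$$\Lambda'\lesssim\sum_{x,y}\varepsilon^{\beta|x|+\alpha|y|}\,\mathbb P_{x,y}.$$
Under $\mathbb P_{x,y}$, the entries $W_{ik}$ and $H_{kj}$ are independent centered Gaussians with standard deviations $\varepsilon^{x_{ik}}$ and $\varepsilon^{y_{kj}}$. The sum runs over standard deviations in $\{1,\frac12,\frac14,\dots\}$, with $x_{ik}=0$ unless $k\in P$ and $W^*_{ik}=0$.

It suffices to prove, uniformly in $x$ and $y$, that
$$\mathbb P_{x,y}(E')\lesssim\varepsilon^{\theta-\beta'|x|-\alpha'|y|}, \tag{6}$$
because what remains of the sum is a product of convergent geometric series.

**Step 3: integrating over documents.** Let $J$ now consist of the $r$ columns of $y$ with the largest sums. An *annihilator* is an $m\times M$ matrix $A$ with $AWH^J=0$ whose singular values are bounded above and below by positive constants. By (5), changing the annihilator affects the estimates below only by constants.

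Let $\mathcal G$ be the event that $W$ is bounded, that its columns in $P$ are close to those of $W^*$, and that $WH^J$ is close to $(W^*H^*)^J$. We choose the bounds so that $U'\subset\mathcal G$. The closeness can be made as tight as needed by shrinking $U'$.

On $E'$ we have $\|AWh_j\|\lesssim\varepsilon$ for $j\notin J$. Indeed, the volume spanned by $WH^J$ and $Wh_j$ is $O(\varepsilon)$, while the volume spanned by $WH^J$ is bounded below.

Write $\Delta_u=\mathrm{diag}(\varepsilon^{u_k})$ for $u\in\mathbb R_+^R$, and let $y_j$ be column $j$ of $y$. Integrating the columns $h_j$ with $j\notin J$ by (4), and applying Hölder's inequality, gives
$$\mathbb P_{x,y}(E')\lesssim\prod_{j\notin J}\Phi(y_j)^{1/n},\qquad \Phi(u)=\mathbb E\big[1_{\mathcal G}\,\rho(\varepsilon^{-1}AW\Delta_u)^n\big].$$
By the choice of $J$, we have $\frac{\mu}{n}\sum_{j\notin J}|y_j|\le\frac{\mu}{N}|y|\le\alpha'|y|$. So (6) follows once we prove
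$$\Phi(u)\lesssim\varepsilon^{\theta-\mu|u|-\beta'|x|}. \tag{7}$$
We prove this conditionally on $H^J$.

**Step 4: free columns.** Put $f=\max(\#Q-r,0)$. The columns of $W$ in $Q$ are standard Gaussian, so an orthogonal change of basis among them preserves their law. Choose one after which the last $f$ of them do not occur in $WH^J$. Call these columns *free* and all other columns of $W$ *bound*. We keep the notation $w_k$ for the new columns.

In the new basis, multiply the $Q$-block of $\Delta_u$ on the right by an orthogonal matrix to make it upper triangular with positive diagonal. This does not change $\rho$. By a singular value decomposition, which rotates only the bound columns in $Q$, we may also make its leading block of size $\#Q-f$ diagonal.

The diagonal entries are at most one, and their product is the original determinant. Write them as $\varepsilon^{v_k}$, and put $v_k=u_k$ for $k\in P$. Then $v\ge0$ and $|v|=|u|$. The columns of $W\Delta_u$ have become:

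- $\varepsilon^{v_k}w_k$, if $k$ is bound;
- $\varepsilon^{v_k}w_k$ plus a fixed combination of earlier columns in $Q$, if $k$ is free.

We drop from $\mathcal G$ the boundedness of the free columns, and take $A$ to depend only on the bound ones.

Let $\Theta$ be an independent standard Gaussian $m\times n$ matrix. For any $X$ with $m$ rows and columns $X^k$,
$$\rho(X)^n=\mathbb E_\Theta\prod_k e^{-\|\Theta^\top X^k\|^2/2}. \tag{8}$$
In this representation, integrate the free columns from last to first. By (4) and (5), each contributes at most a constant times
$$F_k=\rho(\varepsilon^{v_k-1}\Theta).$$

If $P$ is empty, then $f=q$. Hölder's inequality and Lemma 1 give $\Phi(u)\lesssim\prod_{k\text{ free}}\varepsilon^{\mu(1-v_k)}$, which proves (7).

If $P$ contains some $k$, then $\|Aw_k\|\gtrsim1$ on $\mathcal G$, so $\Phi(u)\lesssim\min(1,\varepsilon^{1-v_k})^n$. This proves (7) when $q=1$, since then $\theta\le n$ by (1). From now on, $P\ne\emptyset$ and $q\ge2$.

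**Step 5: choosing a pivot.** Set
$$n'=\min(n,\theta),\qquad \nu=\frac{\theta-n'}{q-1},\qquad \kappa=\mu-\nu .$$
Then $n'=\mu+(q-1)\kappa$, and $\kappa\ge0$ because $\theta\le nq$.

If $\nu>0$, then (1) gives $m\ge2$ and $(q-1)\nu<D(m-1,n,q-1)$. In this case put $\omega=\nu/(m-1)$. Otherwise put $\omega=0$.

Let $I$ consist of the $r$ rows of $x$ with the largest sums. Let $P_0$ be the set of $k\in P$ for which $w_k^*$ vanishes on $I$, and let $P_1=P\setminus P_0$. Define
$$\gamma_k=\sum_{i\notin I}x_{ik}\quad(k\in P_0),\qquad \gamma_k=0\quad(k\notin P_0).$$
Choose $k_0\in P$ to maximize
$$\psi_k=\frac{\omega}{q}\gamma_k-\kappa v_k,$$
and write $v_0=v_{k_0}$.

With $S=WH$, the map $w\mapsto w_{I^c}-S^J_{I^c}(S^J_I)^{-1}w_I$ is an annihilator. At $(W^*,H^*)$, it sends $w^*_{k_0}$ to a vector with a nonzero coordinate $i_0\notin I$. Let $B$ be the set of the $m-1$ rows outside $I^+=I\cup\{i_0\}$, and put $\xi_k=\sum_{i\in B}x_{ik}$.

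One step of Gaussian elimination on coordinate $i_0$ gives an annihilator $A$ on $\mathcal G$ such that
$$Aw_{k_0}=e_1,\qquad Aw=(0,w_B)\ \text{ whenever } w_{I^+}=0. \tag{9}$$

Form a set $K$ of at most two columns. It contains $k_0$ if $k_0\in P_0$. It contains a maximizer of $\xi_k$ over $P_1$ if $P_1\neq\emptyset$.

If $k_0\in P_0$, then $W^*_{i_0k_0}\ne0$, so $x_{i_0k_0}=0$ and $\xi_{k_0}=\gamma_{k_0}$. In every case, then, $\sum_{l\in K}\xi_l=\gamma_{k_0}+\max_{P_1}\xi$, where an empty maximum is zero. Since $\xi_k\le\gamma_k+\max_{P_1}\xi$ for all $k$, we obtain
$$\sum_{l\in K}\xi_l-\xi_k\ge\gamma_{k_0}-\gamma_k\qquad\text{for all }k. \tag{10}$$

The columns of $W^*_{I^+}$ indexed by $K$ are linearly independent. Indeed, the one from $P_1$ is nonzero on $I$, and the one from $P_0$ is nonzero only at $i_0$.

**Step 6: a triangular family.** Put $\ell=q-1-f$, so that $0\le\ell\le\#P-1$. There are $r+\ell$ bound columns other than $k_0$. Order them by increasing $v_k$, and let $\zeta_s$ be the value of $v$ at position $r+s$. Thus $\zeta_1,\dots,\zeta_\ell$ are the $\ell$ largest of these values.

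We construct vectors $z_s\in\mathbb R^R$ and indices $k_s$ for $s=1,\dots,\ell$. Choose $z_s\ne0$ supported on $k_0$ and the first $r+s$ columns in this order, with
$$W_{I^+}z_s=0,\qquad z_s(k_1)=\dots=z_s(k_{s-1})=0 .$$
This is possible because there are $r+s+1$ unknowns and $r+s$ equations.

The columns of $W_{I^+}$ in $K$ are uniformly independent on $\mathcal G$, so $\|z_s\|\lesssim\max_{k\notin K}|z_s(k)|$. Let $k_s\notin K$ attain this maximum, and normalize so that $z_s(k_s)=1$. The $z_s$ are then bounded and the $k_s$ are distinct. All choices can be made measurably, as functions of the bound entries in rows $I^+$.

By (9) and the support of $z_s$, the vectors
$$\varepsilon^{v_0}e_1\qquad\text{and}\qquad \varepsilon^{\zeta_s}\big(-z_s(k_0),\,W_Bz_s\big)=\varepsilon^{\zeta_s}\sum_{k\ne k_0}z_s(k)Aw_k$$
are bounded combinations of the bound columns $\varepsilon^{v_k}Aw_k$. By (5), we may use them in place of the bound columns before applying (8).

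Let $\vartheta$ be the first row of $\Theta$, and let $\Theta_B$ be the remaining rows. The vector $\varepsilon^{v_0}e_1$ contributes the factor
$$\chi=\exp\big(-\varepsilon^{2v_0-2}\|\vartheta\|^2/2\big).$$
Integrate the free columns as in Step 4. Next, relax $\mathcal G$ to the conditions on rows $I^+$ used to construct the $z_s$. Then integrate columns $k_1,\dots,k_\ell$ of $W_B$, in this order. When its turn comes, column $k_s$ occurs only in the factor belonging to $z_s$. By (4), it contributes at most
$$F'_s=\rho\big(\varepsilon^{\zeta_s-1}\,\mathrm{diag}(\varepsilon^{x_{ik_s}})_{i\in B}\,\Theta_B\big).$$
It remains to bound $\mathbb E_\Theta\big[\chi\prod_sF'_s\prod_{k\text{ free}}F_k\big]$ for every possible choice of the $k_s$.

**Step 7: the estimate.** The variables $\chi$ and $F'_s$ are independent, and $\mathbb E\chi\le\varepsilon^{n'(1-v_0)}$. Apply Lemma 1 in dimensions $(m-1,n,q-1)$ if $\nu>0$, and use $F'_s\le1$ otherwise. This gives
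$$\mathbb E\big[\chi\,(F'_s)^{q-1}\big]\lesssim\varepsilon^{\,n'(1-v_0)+(q-1)[\nu(1-\zeta_s)-\omega\xi_{k_s}]}.$$

For a free column, $F_k$ is invariant under left rotations of $\Theta$. In $\mathbb E[\chi F_k^{q-1}]$ we may therefore replace $\vartheta=\Theta^\top e_1$ by $\Theta^\top g/\|g\|$, for an independent standard Gaussian $g$. The direction of $g$ is independent of its length, so we may condition on $\|g\|\le1$. Then (4), Hölder's inequality and Lemma 1 give
$$\mathbb E\big[\chi F_k^{q-1}\big]\lesssim\mathbb E\big[\rho(\varepsilon^{v_0-1}\Theta)F_k^{q-1}\big]\lesssim\varepsilon^{\,\mu(1-v_0)+(q-1)\mu(1-v_k)}.$$

Now apply Hölder's inequality with weight $\chi$ to the $\ell+f=q-1$ factors. Using $n'=\mu+(q-1)\kappa$ and $\nu=\mu-\kappa$, the resulting exponent of $\varepsilon$ is
$$\theta-\mu\Big(v_0+\sum_s\zeta_s+\sum_{k\text{ free}}v_k\Big)+\sum_s\big[\kappa(\zeta_s-v_0)-\omega\xi_{k_s}\big].$$
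The quantity in parentheses is at most $|u|$. So (7) reduces to
$$\beta'|x|-\omega\sum_s\xi_{k_s}+\kappa\sum_s(\zeta_s-v_0)\ge0. \tag{11}$$

If $\omega>0$, the choice of $I$ gives $|x|\ge\frac{M-1}{m-1}\sum_k\xi_k$, and the choice of $\beta'$ gives $q(M-1)\beta'\ge(q-1)\nu$. Hence
$$\beta'|x|\ge\omega\,\frac{q-1}{q}\sum_k\xi_k ,$$
and this also holds when $\omega=0$. The $k_s$ are distinct and lie outside $K$, and $\ell\le q-1$. So (10) yields
$$\beta'|x|-\omega\sum_s\xi_{k_s}\ge\frac\omega q\Big((q-1)\sum_{l\in K}\xi_l-\sum_s\xi_{k_s}\Big)\ge\frac\omega q\sum_s(\gamma_{k_0}-\gamma_{k_s}).$$

Choose a set $P'\subset P\setminus\{k_0\}$ of size $\ell$ containing every $k_s$ that lies in $P_0$. This is possible because $\ell\le\#P-1$, and because $k_0\in K$ whenever $k_0\in P_0$. Then $\sum_s\gamma_{k_s}\le\sum_{P'}\gamma_k$ and $\sum_s\zeta_s\ge\sum_{P'}v_k$. The left side of (11) is thus at least $\sum_{k\in P'}(\psi_{k_0}-\psi_k)$, which is nonnegative by the choice of $k_0$. $\square$

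We now pass from matrices near rank $r$ to matrices near $S_0$.

**Lemma 2.** *Let $\theta\in\mathbb R$, and let $\mathcal B_\varepsilon$ be measurable sets of parameters that do not depend on the truth. Suppose that for each compact set $\Omega_0$ of parameters on which no $r\times r$ minor of $WH$ vanishes, there is $c>0$ with*
$$\pi\big(\mathcal B_\varepsilon\cap\Omega_0\cap\{\sigma_{r+1}(WH)\le\varepsilon\}\big)\lesssim\varepsilon^{\theta+c}.$$
*Then for almost every truth there is $c'>0$ such that, along $\varepsilon=2^{-j}$,*
$$\pi\big(\mathcal B_\varepsilon\cap\{\|WH-S_0\|\le\varepsilon\}\big)\lesssim\varepsilon^{d+\theta+c'}.$$

*Proof.* Let $\mathcal C\subset\mathcal Y$ be a compact set on which no $r\times r$ minor vanishes. Let $\Omega_0$ be the preimage of a small closed neighborhood of $\mathcal C$. Write $p_\varepsilon(S_0)$ for the probability in the conclusion.

A ball of radius $\varepsilon$ meets $\mathcal C$ in $d$-dimensional volume $O(\varepsilon^d)$. By Fubini's theorem, $\int_{\mathcal C}p_\varepsilon\lesssim\varepsilon^{d+\theta+c}$. So the sum of $\varepsilon^{-(d+\theta+c/2)}p_\varepsilon$ over dyadic $\varepsilon$ is integrable, and hence finite almost everywhere on $\mathcal C$.

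Countably many sets $\mathcal C$ cover all the matrices under consideration. Finally, the map $(W_0,H_0)\mapsto W_0H_0$ is a submersion into $\mathcal Y$ at pairs of full rank, so null sets pull back to null sets. $\square$

*Proof of Theorem 2.* By Proposition 1, compactness and Remark 1, Lemma 2 applies to the whole parameter space for every $\theta<\theta_*$. Let $\theta$ increase to $\theta_*$ along a sequence. Together with (3) and the monotonicity of $V$, this gives $V(\varepsilon)=\varepsilon^{d+\theta_*+o(1)}$ for almost every truth.

Let $\hat S=X/T$, so that $\|\hat S-S_0\|=O_P(T^{-1/2})$. With Kullback–Leibler divergences summed over columns,
$$\log L_T(S)=T\,\mathrm{KL}(\hat S\|S_0)-T\,\mathrm{KL}(\hat S\|S).$$
The $\chi^2$ upper bound on the divergence shows that both terms are $O_P(1)$, uniformly over $\|S-S_0\|\le T^{-1/2}$. Pinsker's inequality gives $\log L_T(S)\le O_P(1)-\frac T4\|S-S_0\|^2$, uniformly in $S$.

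Let $\varepsilon_T$ be a power of two between $T^{-1/2}\log T$ and twice that number. For every measurable $\mathcal B$, we obtain
$$Z_T\ge e^{-O_P(1)}V(T^{-1/2}), \tag{12}$$
$$\int_{\mathcal B}L_T\,d\pi\le e^{O_P(1)}\Big[\pi\big(\mathcal B\cap\{\|WH-S_0\|\le\varepsilon_T\}\big)+e^{-(\log T)^2/4}\Big]. \tag{13}$$
Taking $\mathcal B$ to be the whole space completes the proof. $\square$

## 5 Characterizing the Posterior

The derivatives of $\theta_*$ in $\alpha$ and $\beta$ determine how much sparsity the posterior has. In this section we show that only one kind of pattern achieves that amount.

The *profile* of a positive pair $(W,H)$ at scale $\varepsilon$ is the pair of arrays $(x,y)$ with $W_{ik}=\varepsilon^{x_{ik}}$ and $H_{kj}=\varepsilon^{y_{kj}}$. A *target* is the 0/1 indicator of a set of vanishing entries allowed by Theorem 3 in the current phase. In Phase I the only target is zero.

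A *matching* in an array is a set of cells in distinct rows and distinct columns. Its *weight* is the sum of its entries. We use König's theorem: if a set of cells contains no matching of size $k+1$, then at most $k$ rows and columns in total cover it.

**Lemma 3.** *Let $p$ be a homogeneous polynomial of degree $k\ge1$ that is affine in each variable and has a coefficient of modulus $c>0$. If the variables are independent and uniform on $[0,1]$, then $\mathbb P(|p|\le ct)\le2k\,t^{1/k}$.*

*Proof.* Write $p=zp_1+p_0$, where $z$ is a variable of the given monomial. If $|p_1|\ge ct^{(k-1)/k}$, the event confines $z$ to an interval of length $2t^{1/k}$. This condition always holds when $k=1$. Otherwise, by induction, it fails with probability at most $2(k-1)t^{1/k}$. $\square$

**Proposition 2.** *Suppose only one cost equals $\theta_*$. For every admissible set and every $\delta>0$, there is $c>0$ such that the points of $E_\varepsilon$ whose profile is at distance at least $\delta$ from every target have $\Lambda$-measure $O(\varepsilon^{\theta_*+c})$.*

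*Proof.* Call a family of sets *negligible* if its intersection with $E_\varepsilon$ has measure $O(\varepsilon^{\theta_*+c})$ for some $c>0$. Near $(\alpha,\beta)$, the function $\theta_*$ is affine. Let $a$ and $b$ be its slopes in $\beta$ and $\alpha$. In the three phases, $(a,b)$ equals $(0,0)$, $(0,qN)$ and $(q(M-1),0)$, respectively.

For $\eta>0$ and small $t>0$, Proposition 1 gives
$$\Lambda_{\alpha,\beta}\big(E_\varepsilon\cap\{|x|>a+\eta\}\big)\le\varepsilon^{t(a+\eta)}\Lambda_{\alpha,\beta-t}(E_\varepsilon)\le\varepsilon^{\theta_*+t\eta-o(1)}.$$
The same argument with $\beta+t$ and $\alpha\pm t$ shows that, outside a negligible set, $|x|$ and $|y|$ are within $\eta$ of $a$ and $b$. This settles Phase I.

For the other phases, fix arrays $(x^\circ,y^\circ)\ge0$ that do not form a target and satisfy $|x^\circ|=a$ and $|y^\circ|=b$. By compactness, it suffices to show that the profiles within some $\eta>0$ of $(x^\circ,y^\circ)$ are negligible.

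The corresponding points lie in the box
$$0\le W_{ik}\le\varepsilon^{x^\circ_{ik}-\eta},\qquad 0\le H_{kj}\le\varepsilon^{y^\circ_{kj}-\eta}.$$
On those points, $\Lambda$ is at most $\varepsilon^{a\beta+b\alpha-O(\eta)}$ times the uniform probability on the box. It is therefore enough to bound the uniform probability of $E_\varepsilon$, less a negligible set, by $O(\varepsilon^c)$ in Phase II and by $O(\varepsilon^{n+c})$ in Phase III. Here $c>0$ must be independent of $\eta$.

We may assume the following three properties.

1. Every column of $x^\circ$ contains a zero.
2. Any $r$ rows of $x^\circ$ contain a matching of $r$ zeros.
3. Any $r$ columns of $y^\circ$ contain a matching of $r$ zeros.

If one fails and $\eta$ is small, then a column of $W$ or, by the Cauchy–Binet formula, an $r\times r$ minor of $WH$ tends to zero uniformly on the box. The box then eventually misses the admissible set.

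*Phase II.* Here $x^\circ=0$. We claim that $y^\circ$ has a matching of size $r+1$ and weight less than one.

Suppose not. Then its zeros are covered by at most $r$ rows and columns. If the cover uses $p$ columns, property 3 gives $p+\min(r,N-p)\le r$. Since $N>r$, this forces $p=0$, so the zeros lie in $r$ rows. Any cell outside these rows extends to a matching of size $r+1$ by zeros in $r$ other columns, so its entry is at least one. As $|y^\circ|=qN$, the profile is a target, a contradiction.

By the Cauchy–Binet formula, the matching gives a monomial in an $(r+1)\times(r+1)$ minor of $WH$. After rescaling the box to the unit cube, its coefficient has modulus at least $\varepsilon^{1-\tau}$ for some $\tau>0$ independent of $\eta$. On $E_\varepsilon$ the minor is $O(\varepsilon)$. Lemma 3 gives the required bound.

*Phase III.* Here $y^\circ=0$. Since $\theta_{\rm I}>\theta_{\rm III}>n$, (1) gives $m,q\ge2$. We claim that $x^\circ$ has a matching of size $r+2$ and weight less than one.

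Suppose not. Then its zeros are covered by at most $r+1$ rows and columns, of which $p$, say, are rows. Property 1 and $R\ge r+2$ give $p\ge1$. Property 2 gives $p+\min(r,M-p)\le r+1$, so $p=1$ because $M\ge r+2$. The cover thus consists of one row $i$ and a set $K$ of $r$ columns.

Every column outside $K$ has a zero in row $i$. Take a cell $(i',k)$ with $i'\ne i$ and $k\notin K$. Add a zero $(i,k')$ with $k'\notin K\cup\{k\}$. Then add a matching of $r$ zeros in rows other than $i$ and $i'$, which must use the columns $K$. This is a matching of size $r+2$, so $x^\circ_{i'k}\ge1$. As $|x^\circ|=q(M-1)$, the profile is a target, a contradiction.

Let the matching have weight $1-2\tau$. By the last statement of Proposition 1, the compact set where $\mathrm{rank}(W)=r$ has a negligible neighborhood. Outside this neighborhood, $\sigma_{r+1}(W)\gtrsim1$.

Fix a set $J$ of $r$ documents and condition on $W$ and $H^J$. Each of the other $n$ columns $h_j$ has density at most one. On $E_\varepsilon$, it lies in the unit cube and satisfies $\|AWh_j\|\lesssim\varepsilon$, where $A$ is an annihilator. Since $\sigma_i(AW)\gtrsim\sigma_{r+i}(W)$, the conditional probability is at most a constant times
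$$\varepsilon^n\min\big(1,\varepsilon/\sigma_{r+2}(W)\big)^n.$$
By Lemma 3, the minor of $W$ determined by the matching has modulus at least $\varepsilon^{1-\tau}$, except with probability $O(\varepsilon^{\tau/(r+2)})$. On the admissible set, this implies $\sigma_{r+2}(W)\gtrsim\varepsilon^{1-\tau}$. The total probability is therefore $O(\varepsilon^{n+\tau/(r+2)})$. $\square$

*Proof of Theorem 3.* Let $\mathcal B_\varepsilon$ be the set of parameters whose profile at scale $\varepsilon$ is at sup-norm distance at least $\delta$ from every target. By Proposition 2 and Remark 1, Lemma 2 applies to these sets with $\theta=\theta_*$.

Since $\log\varepsilon_T/\log T\to-\frac12$, every positive parameter that violates the event in Theorem 3 lies in $\mathcal B_{\varepsilon_T}$ for large $T$. By (3), (12) and (13), this set has posterior probability $O_P(T^{-c})$ for some $c>0$. Taking a sequence of tolerances tending to zero gives a single exceptional null set of truths. $\square$

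### 5.1 Example of the Collapse Phase

Phase III occurs for some $(\alpha,\beta)$ exactly when $D(m,n,q)>n$, that is, when $m,q\ge2$ and $mq>n$. It can contain customary hyperparameters. Griffiths and Steyvers (2004) use $\alpha=50/R$ and $\beta=0.1$. With these values, $M=N=10{,}000$, $r=50$ and $R=100$, the costs are
$$\theta_{\rm I}=496{,}875,\qquad\theta_{\rm II}=250{,}000,\qquad\theta_{\rm III}=59{,}945.$$
In the limit of long documents, a posterior draw then contains fifty nearly identical one-word topics, and none of them is emptied. For this $\beta$, emptying would require $\alpha$ below about $0.12$.

## 6 Discussion

In the theorem of Rousseau and Mengersen, the prior on the weights decides whether surplus components are emptied. In LDA the prior on the components matters as well. Emptying occurs for
$$\alpha<\frac{\min\{D(m,n,q),\;n+q(M-1)\beta\}}{qN},$$
so making the topics sparser can prevent it. We close with one consequence of these results and with their limits.

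### 6.1 Choosing the Number of Topics

When $R=r$, Example 2 and the averaging argument of Lemma 2 give $\lambda=d/2$ for almost every truth. The Bayes factor of $R>r$ topics against $r$ topics is therefore $T^{-\theta_*/2+o_P(1)}$. In Phase III, each further surplus topic costs only $\frac12(M-1)\beta\log T$.

### 6.2 Exceptional Truths

Our theorems exclude a null set of truths, which includes those with exact zeros, such as models with anchor words. We have also not determined the $\log\log T$ term of the marginal likelihood, or the posterior on the boundaries between phases.

### 6.3 Other Regimes

All limits here fix $M$, $N$ and $R$, and we do not quantify how long the documents must be before the phases appear. Asymmetric priors, and corpora with a growing number of short documents, call for a separate analysis.

## References

Aoyagi, M. and Watanabe, S. (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18.

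Blei, D., Ng, A. and Jordan, M. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research* 3.

Griffiths, T. and Steyvers, M. (2004). Finding scientific topics. *Proceedings of the National Academy of Sciences* 101.

Hayashi, N. (2020). Variational approximation error in non-negative matrix factorization. *Neural Networks*. arXiv:1809.02963.

Hayashi, N. (2021). The exact asymptotic form of Bayesian generalization error in latent Dirichlet allocation. *Neural Networks*. arXiv:2008.01304.

Hayashi, N., Maeda, Y. and Esaki, Y. (2026). Singularities of non-negative matrix factorization and their application to Bayesian inference. arXiv:2609.34043.

Nakajima, S., Sato, I., Sugiyama, M., Watanabe, K. and Kobayashi, H. (2014). Analysis of variational Bayesian latent Dirichlet allocation: weaker sparsity than MAP. *Advances in Neural Information Processing Systems* 27.

Pan, W. and Doshi-Velez, F. (2016). A characterization of the non-uniqueness of nonnegative matrix factorizations. arXiv:1604.00653.

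Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society, Series B* 73.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
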